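\documentclass[10pt]{article}
\usepackage{geometry,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{rem}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathcal{V}_n}
\newcommand{\R}{\mathcal{R}_{n,N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\sX}{\mathsf{X}}
\newcommand{\sY}{\mathsf{Y}}
\newcommand{\cum}{\mathrm{cum}}
\newcommand{\Osc}{\mathrm{Osc}}

\begin{document}

\begin{center}
{\Large\textbf{Approximate Bayesian Computation for Smoothing\\[1mm] with Optimal Error for Every Data Record}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We study the smoothing of additive functionals in hidden Markov models (HMMs) whose observation density can be sampled but not evaluated. For $n$ time steps and $N$ simulations per step, Martin et al.\ \cite{martin} bounded the total error of an approximate Bayesian computation (ABC) particle smoother by a quantity linear in $n$. Under mixing and smoothness conditions of the same type, we determine up to constants the minimax error attainable with this number of simulations, for every $n$, every $N$ and every data record. It is an explicit function of the positions of the data. It is attained by an ABC method which shares simulations between time steps, chooses tolerances locally and makes one linear correction. For $d$-dimensional observations with a $\beta$-H\"older density and $\gamma=\beta/(2\beta+d)$, the $\mathbb{L}_p$ error is $\mathcal{O}(n^{1-\gamma}N^{-\gamma})$ for all records and $\mathcal{O}(\sqrt{n/N}+n^{1-2\gamma}N^{-\gamma})$ for typical ones. The lower bound covers all adaptive procedures that use the simulator as a black box. No smoothness in the hidden state is assumed.
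\end{abstract}

\section{Introduction}\label{sec:intro}

In an HMM, an unobserved Markov chain $\{X_t\}_{t\geq0}$ on a space $\sX$ has initial law $\eta_0$ and transition density $f(x,x')$. Given the chain, the observations $Y_t\in\mathbb{R}^d$ are independent with densities $g(X_t,\cdot)$. Score vectors and the E-step of the EM algorithm call for smoothed additive functionals
\begin{equation}\label{eq:target}
\E[\V(X_{0:n})|y_{0:n}],\qquad \V(x_{0:n})=v_0(x_0)+\sum_{t=1}^n v_t(x_{t-1},x_t).
\end{equation}
We are concerned with the case where $g$ is available only through a simulator, which takes a state $x$ and returns a pseudo-observation $U\sim g(x,\cdot)$.

Martin et al.\ \cite{martin} treat this problem by combining the ABC filter of \cite{jasra}, with tolerance $\epsilon$, and the forward-only sequential Monte Carlo (SMC) smoother of \cite{dds}, with $N$ particles. Their method calls the simulator
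$$M=(n+1)N$$
times. For $f,g$ bounded above and below and $g$ Lipschitz in the observation, their main result \cite[Theorem 4.1]{martin} bounds the $\mathbb{L}_p$ error, for every record $y_{0:n}$, by
\begin{equation}\label{eq:old}
(n+1)\Big[\frac{a_p\delta(\epsilon)^5}{\sqrt N}+C\epsilon\Big],
\end{equation}
where $\delta(\epsilon)$ is the ratio of the upper and lower bounds of the ABC kernel. A probability kernel on the unit cube with first absolute moment $\mathcal{O}(\epsilon)$ about the datum has $\delta(\epsilon)\geq c\epsilon^{-d}$. The best order that \eqref{eq:old} can then give is $nN^{-1/(10d+2)}$.

Both terms of \eqref{eq:old} have been studied further. For a fixed model with bounded weights, Dubarry and Le Corff \cite{dubarry} bound the SMC error by $\mathcal{O}(\sqrt{n/N}+n/N)$; see also \cite{dau}. Gloaguen, Le Corff and Olsson \cite{gloaguen} analyse a pseudo-marginal smoother which covers ABC, and obtain an asymptotic variance linear in $n$ and an $\mathcal{O}(n\epsilon)$ asymptotic bias. With $N$ fixed, none of these results gives a total error sublinear in $n$. Rates which balance the tolerance against the number of simulations are known for a single ABC posterior \cite{barber,biau,blum}. To our knowledge, the best attainable error for \eqref{eq:target} has not been identified.

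We show that it is given by the following quantity. Let the data lie in $[0,1]^d$ and let $g$ be $\beta$-H\"older in the observation, so that $\beta=1$ in \cite{martin}. For a dyadic cube $Q$, write $\epsilon_Q$ for its side and $n_Q=\#\{t:y_t\in Q\}$. A \emph{cover} is a family $\cP$ of disjoint dyadic cubes which contains all the data and has $n_Q\geq1$ for each $Q\in\cP$. Set
\begin{equation}\label{eq:rate}
\R=\R(y_{0:n}):=\inf_{\cP}\bigg\{\sum_{Q\in\cP}n_Q\epsilon_Q^{\beta}+\bigg(\frac1M\sum_{Q\in\cP}\frac{n_Q^2}{\epsilon_Q^{d}}\bigg)^{1/2}\bigg\},\qquad \gamma:=\frac{\beta}{2\beta+d}.
\end{equation}
The contributions of this article are:
\begin{itemize}
\item an estimate that uses at most $M$ simulations and has $\mathbb{L}_p$ error $\mathcal{O}(\R)$, for all $n$, $N$ and $y_{0:n}$ (Theorem \ref{theo:main});
\item a matching lower bound for each record and each mixing transition density, valid for every procedure with $M$ simulations (Theorem \ref{theo:lower});
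\item the evaluation of $\R$. For $\beta=1$ it is always $\mathcal{O}(n(nN)^{-1/(d+2)})$. For typical data with $\beta=d=1$ and $N\leq n$ it is of order $\sqrt{n/N}$, the leading term in the bound of \cite{dubarry} for a \emph{known} likelihood.
\end{itemize}
The estimate differs from that of \cite{martin}. This is necessary: Section \ref{sec:necessary} shows that no choice of kernel or tolerance makes the error of the latter sublinear in $n$ at fixed $N$.

Several ingredients are borrowed. Simulations are shared between observations in \cite{barthelme,kanagawa}. Correcting a pilot estimate by its influence function, on a fresh sample, is the one-step method of semiparametric statistics \cite{bickel,chernozhukov}; the closest version is \cite{hirshberg}, which treats linear functionals. That the minimax risk for a linear functional is a modulus of continuity is due to Donoho and Liu \cite{donoho}, and $\R$ is a form of such a modulus. Our cover comes from a Calder\'on--Zygmund stopping rule; a related partition appears in \cite{chhor}. The work specific to smoothing is to control a nonlinear functional of $n+1$ dependent, signed likelihood estimates, uniformly in $n$ and without logarithmic loss, and to prove the lower bound for arbitrary mixing dynamics.

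Section \ref{sec:abc} describes the ABC approximation and Section \ref{sec:method} the algorithm. The main theorems are in Section \ref{sec:theory}. Section \ref{sec:examples} has examples and Section \ref{sec:summary} concludes. The longer proofs are deferred to the appendices.

\subsection{Notations}

For a finite signed measure $m$ we write $m(\varphi)=\int\varphi\,dm$, and $m^-$, $|m|$ for its negative part and variation. For a function, $\|\varphi\|$ is the supremum norm and $\Osc(\varphi)=\sup\varphi-\inf\varphi$. For a random variable, $\|\cdot\|_p$ is the $\mathbb{L}_p$ norm. Let $\sY=[0,1]^d$. Its dyadic cubes are half-open, except along the upper faces of $\sY$, so that each generation partitions $\sY$. With $k=\lceil\beta\rceil-1$ and $|\cdot|$ the $L_1$ norm,
$$[\varphi]_\beta=\max_{|a|=k}\ \sup_{y\neq y'\in\sY}\frac{|\partial^a\varphi(y)-\partial^a\varphi(y')|}{|y-y'|^{\beta-k}}.$$
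Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $\beta$, $d$ and the numbers $\rho,L$ of (A1) below. They may change from line to line, and $C_q$ may also depend on $q$.

We use two standard inequalities \cite{boucheron} for the mean $\bar Z$ of $J$ i.i.d.\ copies of $Z$. For $q\geq2$,
\begin{equation}\label{eq:moments}
\|\bar Z-\E Z\|_q\leq \frac{C_q\|Z\|_q}{\sqrt J},\qquad\quad
\|\bar Z-\E Z\|_q\leq C_q\Big(\frac{\|Z\|_2}{\sqrt J}+\frac{\|Z\|_\infty}{J}\Big).
\end{equation}
The first is the Marcinkiewicz--Zygmund inequality and the second is the moment form of Bernstein's inequality.

\section{ABC Approximation}\label{sec:abc}

\subsection{Approximation with Local Tolerances}

Let $f$ be a transition density w.r.t.\ a probability measure $\nu$ on $\sX$, and put $\nu_0=\eta_0$ and $\nu_t=\nu$ for $t\geq1$. We suppose that $f$ can be evaluated and that $\eta_0$ and $\nu$ can be sampled. Fix $\beta>0$. Let $\mathcal{G}(\rho,L)$ be the set of jointly measurable $g$ such that, for every $x$, $g(x,\cdot)$ is a Lebesgue probability density on $\mathbb{R}^d$ with
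$$\rho^{-1}\leq g(x,y)\leq\rho\quad(y\in\sY),\qquad [g(x,\cdot)]_\beta\leq L.$$
The data always lie in $\sY$.

\begin{itemize}
\item[(\textbf{A1})] There are $1<\rho<\infty$ and $0<L<\infty$ such that:
\begin{enumerate}
\item $\rho^{-1}\leq f(x,x')\leq\rho$ for all $x,x'\in\sX$;
\item $g\in\mathcal{G}(\rho,L)$;
\item $\|v_t\|\leq1$ for all $t$.
\end{enumerate}
\end{itemize}

For $\beta=1$ these are the model assumptions of \cite{martin}, with the observation space taken to be a cube. (Their lower bound on $g$ forces that space to have finite measure.) To pass from their dominating measure to ours, let $\nu$ be the law of one transition from a fixed state and replace $\rho$ by $\rho^2$. We do not need their bounds on the kernel, and $v_t$ may depend on two consecutive states.

For a dyadic cube $Q$, let $\{e^Q_a\}$ be an orthonormal basis in $L_2(Q)$ of the polynomials of degree at most $k$. Our ABC kernel is the projection kernel
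$$\phi_Q(y,u)=\mathbb{I}_Q(u)\sum_a e^Q_a(y)e^Q_a(u),\qquad y\in Q.$$
For $\beta\leq1$ it is the indicator kernel $\epsilon_Q^{-d}\mathbb{I}_Q(u)$. For $\beta>1$ it can be negative. In all cases, for $y\in Q$,
\begin{equation}\label{eq:kernel}
|\phi_Q(y,u)|\leq C\epsilon_Q^{-d}\mathbb{I}_Q(u),\qquad
\Big|\int\phi_Q(y,u)\varphi(u)du-\varphi(y)\Big|\leq C[\varphi]_\beta\,\epsilon_Q^\beta .
\end{equation}
The first bound follows by scaling. For the second, $\phi_Q$ reproduces the Taylor polynomial of $\varphi$ at $y$ of degree $k$, and the remainder is at most $C[\varphi]_\beta\epsilon_Q^\beta$ on $Q$.

For finite signed measures $m=(m_0,\dots,m_n)$ on $\sX$ define
\begin{equation}\label{eq:Phi}
\Pi(dx_{0:n})=\frac{1}{Z(m)}\prod_{t=1}^nf(x_{t-1},x_t)\prod_{t=0}^nm_t(dx_t),\qquad \Phi(m)=\Pi(\V),
\end{equation}
where $Z(m)$, assumed non-zero, makes $\Pi(1)=1$. The target \eqref{eq:target} is $\Phi(\mu)$, with $\mu_t(dx)=g(x,y_t)\nu_t(dx)$. Given a cover $\cP$, the ABC approximation of $\mu_t$ is
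$$\mu_t^{\cP}(dx)=\nu_t(dx)\int\phi_{Q}(y_t,u)g(x,u)du,\qquad\text{where } y_t\in Q\in\cP.$$

\subsection{Choice of the Tolerances}

Write $\mathsf{B}(\cP)=\sum_{Q\in\cP}n_Q\epsilon_Q^\beta$ and $\mathsf{S}(\cP)=\sum_{Q\in\cP}n_Q^2\epsilon_Q^{-d}$ for the two sums in \eqref{eq:rate}. They will control the ABC error and the Monte Carlo variance respectively.

For $\lambda\geq n+1$, let $\cP_\lambda$ consist of the maximal dyadic cubes with $n_Q\geq\lambda\epsilon_Q^{\beta+d}$. This is a cover, since every small enough cube that contains a datum satisfies the inequality. Moreover,
\begin{equation}\label{eq:stopping}
\lambda\epsilon_Q^{\beta+d}\leq n_Q\leq2^{\beta+d}\lambda\epsilon_Q^{\beta+d},\qquad Q\in\cP_\lambda.
\end{equation}
Indeed, either the parent of $Q$ fails the defining inequality, or $Q=\sY$ and $n_Q\leq\lambda$.

Let $\Sigma(\lambda)=\sum_{Q\in\cP_\lambda}\epsilon_Q^{2\beta+d}$. Then $\Sigma(n+1)=1$, and $\Sigma(\lambda)\to0$ as $\lambda\to\infty$ by \eqref{eq:stopping}. Define $\lambda_*$ as the first of the numbers $2^j(n+1)$, $j\geq1$, with $\Sigma(\lambda_*)<1/M$, and put $\cP_*=\cP_{\lambda_*}$. By \eqref{eq:stopping},
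\begin{equation}\label{eq:star}
\mathsf{B}(\cP_*)\leq C\lambda_*/M,\qquad \mathsf{S}(\cP_*)\leq C\lambda_*^2/M,\qquad \max_{Q\in\cP_*}n_Q\epsilon_Q^{-d}\leq C\lambda_*.
\end{equation}

\subsubsection{Result}

The next proposition, proved in Appendix \ref{app:tol}, shows that $\cP_*$ attains the infimum in \eqref{eq:rate} up to a constant.

\begin{prop}\label{prop:rate}
For all $n\geq1$, $N\geq1$ and $y_{0:n}\in\sY^{n+1}$ we have $c\lambda_*/M\leq\R\leq C\lambda_*/M$, and
\begin{equation}\label{eq:range}
\max\Big\{\sqrt{\frac{n+1}{N}},\ \frac{(n+1)^{1-2\gamma}}{N^{\gamma}}\Big\}\ \leq\ \R\ \leq\ C\,\frac{(n+1)^{1-\gamma}}{N^{\gamma}}.
\end{equation}
\end{prop}

\begin{rem}
Both ends of \eqref{eq:range} are attained up to constants: the upper one by a constant record, and the lower one by typical data. See Section \ref{sec:examples}.
\end{rem}

\section{Simulation-Based Methods}\label{sec:method}

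\subsection{Smoothing Recursions}\label{sec:rec}

Set $\kappa=2^{-8}\rho^{-9}$. Let $\cM$ be the set of finite signed measures $m$ on $\sX$ with
$$(2\rho)^{-1}\leq m(1)\leq2\rho,\qquad m^-(1)\leq\kappa.$$
This set is convex and contains every $\mu_t$. For $m\in\cM^{n+1}$, start from $\alpha_0=b_n=1$, $V_0=v_0$, $\widetilde V_n=0$ and run the usual forward and backward recursions:
\begin{align*}
\alpha_t(x)&=\frac{m_{t-1}(\alpha_{t-1}f(\cdot,x))}{m_{t-1}(\alpha_{t-1})},&
V_t(x)&=\frac{m_{t-1}(\alpha_{t-1}f(\cdot,x)[V_{t-1}+v_t(\cdot,x)])}{m_{t-1}(\alpha_{t-1}f(\cdot,x))},\\
b_{t-1}(x)&=\frac{m_t(f(x,\cdot)b_t)}{m_t(b_t)},&
\widetilde V_{t-1}(x)&=\frac{m_t(f(x,\cdot)b_t[v_t(x,\cdot)+\widetilde V_t])}{m_t(f(x,\cdot)b_t)}.
\end{align*}
Lemma \ref{lem:chain} shows that $Z(m)$ and all the denominators, here and below, are positive. Put
$$\pi_t=\frac{\alpha_tb_t}{m_t(\alpha_tb_t)},\qquad \psi_t=\pi_t\,[V_t+\widetilde V_t-\Phi(m)].$$
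Integrating $Z(m)^{-1}\prod_sf(x_{s-1},x_s)$ against $\prod_{s\neq t}m_s(dx_s)$ gives $\pi_t(x_t)$. With the extra factor $\V$ it gives $\pi_t(V_t+\widetilde V_t)(x_t)$. Hence $\Phi(m)=m_t(\pi_t[V_t+\widetilde V_t])$ and $m_t(\psi_t)=0$, and the derivative of $\Phi$ w.r.t.\ $m_t$ in a direction $\Delta$ is $\Delta(\psi_t)$.

\subsection{Pilot Approximation}\label{sec:pilot}

Give time $0$ the colour $0$, and give each time $t\geq1$ the colour in $\{1,2,3\}$ that is congruent to $t$ modulo $3$. Times of the same colour will share all their simulations. Times at distance one or two have different colours.

Let $c_0\in(0,1]$ be the constant, depending only on $(\beta,d,\rho,L)$, that is fixed in the proof of Lemma \ref{lem:pilot}. For a number of particles $K\geq1$, let $\bar\epsilon$ be the largest dyadic side with $\bar\epsilon^{\,\beta}\leq c_0K^{-1/2}$, and let $J=\lceil c_0^{-2}\bar\epsilon^{\,-d}\rceil$. The following steps are run independently for each colour $r\in\{0,1,2,3\}$.

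\begin{itemize}
\item[1.] For $i\leq K$, sample $X^{i}\sim\nu_r$ and then $U^{i,1},\dots,U^{i,J}\sim g(X^{i},\cdot)$, independently.
\item[2.] For each time $t$ of colour $r$, let $Q$ be the dyadic cube of side $\bar\epsilon$ that contains $y_t$, and set $W_t^i=J^{-1}\sum_{j}\phi_Q(y_t,U^{i,j})$.
\item[3.] If $K^{-1}\sum_iW_t^i\in[(2\rho)^{-1},2\rho]$ and $K^{-1}\sum_i(W_t^i)^-\leq\kappa$, set $\hat\mu_t=K^{-1}\sum_iW_t^i\delta_{X^{i}}$. Otherwise set $\hat\mu_t=K^{-1}\sum_i\delta_{X^{i}}$.
\end{itemize}

By construction $\hat\mu\in\cM^{n+1}$. The recursions with $m=\hat\mu$ give $\Phi(\hat\mu)$ and functions $\hat\psi_t$, which can be evaluated anywhere in $\sX$.

\subsection{ABC Correction}

Let $M'=\lfloor M/8\rfloor$. For each colour $r$ and each $i\leq M'$, perform the following step with fresh, independent randomness.

\begin{itemize}
\item[4.] Sample $X\sim\nu_r$ and $U\sim g(X,\cdot)$. If $U$ lies in a cube $Q\in\cP_*$, let $\mathcal{T}$ be the set of times $t$ of colour $r$ with $y_t\in Q$. If there is no such cube, or $\mathcal{T}$ is empty, set $D^{r,i}=0$. Otherwise draw $T$ uniformly from $\mathcal{T}$ and set
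$$D^{r,i}=|\mathcal{T}|\,\phi_Q(y_T,U)\,\hat\psi_T(X).$$
\end{itemize}

Thus a pseudo-observation is simulated first and is then assigned to a datum that it matches. The estimate is
$$\Xi_n^{N,K}=\Phi(\hat\mu)+\sum_{r=0}^3\frac1{M'}\sum_{i=1}^{M'}D^{r,i}.$$

\subsection{Cost}\label{sec:cost}

We have $KJ\leq CK^{1+d/(2\beta)}=CK^{1/(2\gamma)}$. So there is a constant $c_1>0$ such that $KJ\leq M/8$ whenever
$$1\leq K\leq K_*:=\big\lfloor\min\{c_1M^{2\gamma},M^{1/2}\}\big\rfloor .$$
For such $K$ the simulator is called $4KJ+4M'\leq M$ times. Also $M\geq8$, so $M'\geq M/16$. We write $\Xi_n^N=\Xi_n^{N,K_*}$. If $K_*=0$, which happens only when $M$ is below a constant, we set $\Xi_n^N=0$.

The pilot weights are found by accumulating the sums $\sum_je^Q_a(U^{i,j})\mathbb{I}_Q(U^{i,j})$ cube by cube. The recursions take $\mathcal{O}(nK^2)$ operations, and each evaluation of $\hat\psi_T$ takes $\mathcal{O}(K)$. The dyadic trees involved have depth $\mathcal{O}(\log M)$. In total there are $\mathcal{O}(nK^2+MK)$ arithmetic operations, plus $\mathcal{O}(M\log^2M)$ for building the cover and locating points in cubes.

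\section{Theoretical Analysis}\label{sec:theory}

\subsection{Set-Up}

As in \cite{martin}, the record is fixed and need not come from the model. Norms refer to the randomness of the algorithm.

For the lower bound, a \emph{procedure with $M$ simulations} is any randomized rule which chooses at most $M$ states $x$, receives a fresh draw from $g(x,\cdot)$ for each, and returns a real number. Each state may depend on all earlier draws. The rule knows $\eta_0,\nu,f,\V,y_{0:n}$ and $(\beta,\rho,L)$, and its computing time is unrestricted. It learns about $g$ only through the draws.

\subsection{Result}

\begin{theorem}\label{theo:main}
Assume (A1). For each $p\geq1$ there is an $a_p<\infty$, depending only on $(p,\beta,d,\rho,L)$, such that for all $n\geq1$, $N\geq1$ and $y_{0:n}\in\sY^{n+1}$,
\begin{equation}\label{eq:main}
\big\|\Xi_n^{N}-\E[\V(X_{0:n})|y_{0:n}]\big\|_p\leq a_p\,\R(y_{0:n}).
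\end{equation}
More generally, for $1\leq K\leq K_*$,
\begin{equation}\label{eq:mainK}
\big\|\Xi_n^{N,K}-\E[\V(X_{0:n})|y_{0:n}]\big\|_p\leq a_p\Big[\R(y_{0:n})+\frac{n+1}{K}\Big].
\end{equation}
\end{theorem}

\begin{proof}
We may take $p\geq2$. Decompose the error as
\begin{align*}
\Xi_n^{N,K}-\Phi(\mu)={}&\Big[\Phi(\hat\mu)+\sum_t\mu_t(\hat\psi_t)-\Phi(\mu)\Big]+\sum_t(\mu_t^{\cP_*}-\mu_t)(\hat\psi_t)\\
&+\Big[\sum_r\frac1{M'}\sum_iD^{r,i}-\sum_t\mu_t^{\cP_*}(\hat\psi_t)\Big].
\end{align*}
The first term is the linearization error. By Theorem \ref{theo:lin}, its norm is at most $C_p(n+1)/K$.

The second term is the ABC error. Lemma \ref{lem:chain} gives $\|\hat\psi_t\|\leq C$, so by \eqref{eq:kernel} its modulus is at most $C\mathsf{B}(\cP_*)$.

For the third term, condition on the pilot. For each $r$ the $D^{r,i}$ are i.i.d., and their mean is the sum of $\mu_t^{\cP_*}(\hat\psi_t)$ over the times of colour $r$. The event $\{U\in Q\}$ has probability at most $\rho\epsilon_Q^d$, and on it $|D^{r,i}|\leq Cn_Q\epsilon_Q^{-d}$. The second moment of $D^{r,i}$ is therefore at most $C\mathsf{S}(\cP_*)$. By \eqref{eq:moments}, the norm of the third term is at most
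$$C_p\Big\{\big(\mathsf{S}(\cP_*)/M\big)^{1/2}+M^{-1}\max_{Q\in\cP_*}n_Q\epsilon_Q^{-d}\Big\}.$$

By \eqref{eq:star} and Proposition \ref{prop:rate}, the last two terms together contribute at most $C_p\lambda_*/M\leq C_p\R$. This proves \eqref{eq:mainK}.

If $K_*\geq1$, then $N\geq1$ and \eqref{eq:range} give
$$\frac{n+1}{K_*}\leq C\Big[\frac{(n+1)^{1-2\gamma}}{N^{2\gamma}}+\sqrt{\frac{n+1}N}\,\Big]\leq C\R,$$
and \eqref{eq:main} follows. If $K_*=0$, then $M\leq C$ and the error is at most $n+1\leq\sqrt M\,\R\leq C\R$.
\end{proof}

The converse holds near every model in the interior of the class. Its proof is in Appendix \ref{app:lower}.

\begin{theorem}\label{theo:lower}
Let $f$ satisfy (A1), and let $g_0\in\mathcal{G}(\rho_0,L_0)$ with $\rho_0<\rho$ and $L_0<L$. Suppose that $\nu(A),\eta_0(A)\in[a,1-a]$ for some measurable $A\subset\sX$ and some $a>0$. There is a $c>0$, depending only on $(\beta,d,\rho,L,\rho_0,L_0,a)$, with the following property.

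For all $n\geq1$, $N\geq1$ and $y_{0:n}\in\sY^{n+1}$, there are a density $g'\in\mathcal{G}(\rho,L)$ with $\|g'-g_0\|\leq M^{-\gamma}$ and a functional $\V=\sum_tv_t(x_t)$ with $\|v_t\|\leq1$, such that the output $\Xi$ of any procedure with $M$ simulations satisfies
$$\max_{g\in\{g_0,g'\}}\big\|\Xi-\E[\V(X_{0:n})|y_{0:n}]\big\|_1\geq c\,\R(y_{0:n}).$$
Here both the simulator and the smoothing expectation are those of $g$.
\end{theorem}

\begin{rem}
The condition on $A$ holds with $a=1/2$ whenever $\nu$ and $\eta_0$ have no atoms, by Lyapunov's convexity theorem. Together, the two theorems show that for each record the minimax $\mathbb{L}_p$ error over $\mathcal{G}(\rho,L)$, for the hardest additive functional, is of exact order $\R(y_{0:n})$.
\end{rem}

\begin{rem}
The improvement on \eqref{eq:old} persists at equal arithmetic cost. With $K=\min\{N,K_*\}$ the method takes $\mathcal{O}(nN^2)$ operations, as in \cite{martin}, apart from the handling of cubes. By \eqref{eq:mainK} and \eqref{eq:range}, its error is at most $C_p(n+1)[M^{-\gamma}+N^{-1}]$. When $N\geq n+1$ this choice is $K=K_*$, so \eqref{eq:main} holds at that cost.
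\end{rem}

\section{Examples}\label{sec:examples}

\subsection{A Constant Record}

If $y_0=\dots=y_n$, a cover is a single cube. Hence
$$\R\geq(n+1)\inf_{\epsilon>0}\{\epsilon^\beta+(M\epsilon^d)^{-1/2}\}\geq(n+1)M^{-\gamma}.$$
With \eqref{eq:range}, the minimax error for the worst record is of exact order $n^{1-\gamma}N^{-\gamma}$.

\subsection{Typical Records}

Let $Y_{0:n}$ be random points of $\sY$. Suppose that, for $s\neq t$, the conditional density of $Y_t$ given $Y_s$ is at most $\Lambda$. This holds for data from any HMM on $\sY$ with observation density at most $\Lambda$, whether or not it is the model being fitted.

The cover $\cP$ by the occupied cubes of side $\epsilon$ has $\mathsf{B}(\cP)=(n+1)\epsilon^\beta$ and $\E[\mathsf{S}(\cP)]\leq(n+1)\epsilon^{-d}+\Lambda(n+1)^2$. Taking $\epsilon$ within a factor two of $((n+1)M)^{-1/(2\beta+d)}$ gives
$$\E[\R(Y_{0:n})]\leq C\Big[\sqrt{\frac{\Lambda(n+1)}{N}}+\frac{(n+1)^{1-2\gamma}}{N^\gamma}\Big].$$
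This matches the lower end of \eqref{eq:range}. The first term dominates when $N\leq(n+1)^{2\beta/d-1}$. For $\beta=d=1$ the orders compare as follows.

\begin{center}
\begin{tabular}{lccc}
\hline
 & error bound & at $N=n$ & $N$ for bounded error\\
\hline
\eqref{eq:old}, best $\epsilon$ & $nN^{-1/12}$ & $n^{11/12}$ & $n^{12}$\\
Theorem \ref{theo:main}, any record & $n^{2/3}N^{-1/3}$ & $n^{1/3}$ & $n^2$\\
Theorem \ref{theo:main}, typical record & $(n/N)^{1/2}+(n/N)^{1/3}$ & $1$ & $n$\\
\hline
\end{tabular}
\end{center}

\subsection{Linear Error of the Standard ABC Smoother}\label{sec:necessary}

Let $\eta_0=\nu$ be uniform on $[0,1]$, and take $f\equiv1$, $A=[0,1/2]$, $v_t=\mathbb{I}_A(x_t)$ and $y_t=0$. For $\theta\in[0,1]$ let $g_\theta(x,u)=1+\theta\,\mathbb{I}_A(x)(u_1-1/2)$ on $\sY$. Then $g_\theta\in\mathcal{G}(2,1)$, and the target is $(n+1)(2-\theta)/(4-\theta)$.

In this model the estimate of \cite{martin} is a sum of $n+1$ self-normalized averages. Each is a function of $N$ i.i.d.\ pairs $(X,U)$, whose density is affine in $\theta$. Whatever the kernel and tolerance, the mean of the estimate is therefore a polynomial in $\theta$ of degree at most $N$. The function $(2-\theta)/(4-\theta)$ lies at some uniform distance $c_N>0$ from this finite-dimensional space. So for some $\theta$ the bias is at least $c_N(n+1)$. With the same number of simulations, Theorem \ref{theo:main} gives an error $\mathcal{O}(n^{1-\gamma})$ uniformly in $\theta$.

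\section{Summary}\label{sec:summary}

We have found the order of the minimax error of simulation-based smoothing for each data record, and an ABC method that attains it. Optimality is measured in calls to the simulator. Unlike the forward-only scheme of \cite{martin}, the method treats the record as a batch. It also uses knowledge of $(\beta,\rho,L)$, and we have not optimized the constants or studied it numerically. Online versions, adaptation to $\beta$ and weaker mixing conditions are left open.

\appendix

\section{Linearization Error}\label{app:lin}

The measures $\hat\mu_t$ are strongly dependent, since a third of them are built from each large pool of simulations. The proof below bounds the second derivative of $\Phi$, for every realization, by a sum of local quantities. Independence is then needed only between times at distance one or two.

\begin{theorem}\label{theo:lin}
Assume (A1). For all $p\geq2$, $n\geq1$, $K\geq1$ and $y_{0:n}\in\sY^{n+1}$,
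$$\Big\|\Phi(\hat\mu)+\sum_{t=0}^n\mu_t(\hat\psi_t)-\Phi(\mu)\Big\|_p\leq\frac{C_p(n+1)}{K}.$$
\end{theorem}

\begin{proof}
Let $\Delta_t=\mu_t-\hat\mu_t$ and $\Psi(z)=\Phi(\hat\mu+z\Delta)$ for $z\in[0,1]$. As $\cM$ is convex, $\Psi$ is a rational function with no pole in $[0,1]$. By Section \ref{sec:rec}, $\Psi'(0)=\sum_t\Delta_t(\hat\psi_t)=\sum_t\mu_t(\hat\psi_t)$. By Taylor's formula it suffices to bound $\sup_z|\Psi''(z)|$ in $\mathbb{L}_p$.

\emph{Step 1: the second derivative.} Fix a realization of the pilot and $z\in[0,1]$. Put $m=\hat\mu+z\Delta$, let $\Pi$ be as in \eqref{eq:Phi}, and write $\bar{\mathcal V}=\V-\Phi(m)$. For $I\subset\{0,\dots,n\}$, obtain $\Pi_I$ from $\Pi$ by replacing $m_t$ with $\Delta_t$ for $t\in I$, keeping the factor $1/Z(m)$. We drop the braces in subscripts. By multilinearity, for small $w$,
$$\Psi(z+w)-\Psi(z)=\frac{\sum_Iw^{|I|}\Pi_I(\bar{\mathcal V})}{\sum_Iw^{|I|}\Pi_I(1)}.$$
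Since $\Pi(\bar{\mathcal V})=0$ and $\Pi(1)=1$, the coefficient of $w^2$ is
\begin{equation}\label{eq:second}
\tfrac12\Psi''(z)=\sum_{s<t}\Pi_{s,t}(\bar{\mathcal V})-\sum_{s,t}\Pi_s(1)\Pi_t(\bar{\mathcal V}).
\end{equation}

\emph{Step 2: local quantities.} Call $I=\{s\}$ or $I=\{s,s+1\}$ a \emph{block}. Let $\partial I$ be the set of its (at most two) neighbours in $\{0,\dots,n\}$. Let $f_I$ be the product of the factors $f(x_{t-1},x_t)$, and $v_I$ the sum of the terms $v_t$, over the $t$ with $t\in I$ or $t-1\in I$. Write $m_I$ and $\Delta_I$ for the product measures acting on $x_I$.

For any finite signed measure $m'$ and any bounded $\varphi>0$,
\begin{equation}\label{eq:positive}
m'(\varphi)\geq(\inf\varphi)\,m'(1)-(\sup\varphi)\,(m')^-(1).
\end{equation}
Here $\rho^{-3}\leq f_I\leq\rho^3$, $m_I(1)\geq(4\rho^2)^{-1}$ and $m_I^-(1)\leq6\rho\kappa$. Hence $m_I(f_I)\geq(8\rho^5)^{-1}$, and we may define two functions of $x_{\partial I}$:
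$$\xi_I=\frac{\Delta_I(f_I)}{m_I(f_I)},\qquad \zeta_I=\frac{\Delta_I(f_Iv_I)-\xi_I\,m_I(f_Iv_I)}{m_I(f_I)}.$$
Let $\bar m_t$ be the probability measure proportional to $\mu_t+|\hat\mu_t|$, so that $|m_t|\leq4\rho\,\bar m_t$. Write $\|\cdot\|_*$ for the $L_3$ norm under $\otimes_t\bar m_t$, and set
$$e_I=\big\|\,|\Delta_I(f_I)|+|\Delta_I(f_Iv_I)|\,\big\|_*.$$
Then $\|\xi_I\|_*+\|\zeta_I\|_*\leq Ce_I$, and $e_I$ does not depend on $z$.

\emph{Step 3: reduction to cumulants.} For a block $I$, the function $\bar{\mathcal V}-v_I$ does not depend on $x_I$. Integrating over $x_I$ first shows that
\begin{equation}\label{eq:oneblock}
\Pi_I(1)=\Pi(\xi_I),\qquad \Pi_I(\bar{\mathcal V})=\Pi(\xi_I\bar{\mathcal V}+\zeta_I)=\sum_{j}\cum(\xi_I,v_j)+\Pi(\zeta_I),
\end{equation}
where $\cum$ denotes a joint cumulant under $\Pi$. By Lemma \ref{lem:cum}, both quantities have modulus at most $Ce_I$. So the terms of \eqref{eq:second} with $|s-t|\leq1$ contribute at most $C(\sum_te_t^2+\sum_te_{t,t+1})$.

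Now let $t\geq s+2$. The blocks $\{s\}$ and $\{t\}$ share no factor $f$ and no term $v_j$. None of $\xi_s,\zeta_s,\xi_t,\zeta_t$ depends on $x_s$ or $x_t$. Integrating over these two coordinates first gives
$$\Pi_{s,t}(\bar{\mathcal V})=\Pi(\xi_s\xi_t\bar{\mathcal V}+\zeta_s\xi_t+\xi_s\zeta_t).$$
Together with \eqref{eq:oneblock}, this yields
$$\Pi_{s,t}(\bar{\mathcal V})-\Pi_s(1)\Pi_t(\bar{\mathcal V})-\Pi_t(1)\Pi_s(\bar{\mathcal V})=\sum_j\cum(\xi_s,\xi_t,v_j)+\cum(\zeta_s,\xi_t)+\cum(\xi_s,\zeta_t).$$
By Lemma \ref{lem:cum}, the modulus of the right side is at most $C(1+t-s)\tau^{(t-s)/2}e_se_t$. Summing, and using $2e_se_t\leq e_s^2+e_t^2$, we obtain
\begin{equation}\label{eq:pathwise}
\sup_{z\in[0,1]}|\Psi''(z)|\leq C\Big(\sum_{t=0}^ne_t^2+\sum_{t=0}^{n-1}e_{t,t+1}\Big).
\end{equation}

\emph{Step 4: moments.} The colours of $\partial I$ differ from those of $I$, so $\Delta_I$ is independent of $(\bar m_t)_{t\in\partial I}$. For $q\geq3$, Jensen's inequality and conditioning on the latter measures give
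$$\E[e_I^q]\leq\sup_{x_{\partial I}}\E\big[\big(|\Delta_I(f_I)|+|\Delta_I(f_Iv_I)|\big)^q(x_{\partial I})\big]\leq C_qK^{-q|I|/2},$$
where the last bound is Lemma \ref{lem:pilot}. With $q=2p$ we get $\|e_t^2\|_p\leq C_p/K$ and $\|e_{t,t+1}\|_p\leq C_p/K$. Minkowski's inequality in \eqref{eq:pathwise} completes the proof.
\end{proof}

\subsection{Technical Results}

The first lemma extends the usual Dobrushin estimates to measures with a small negative part. Put $\tau=1-(4\rho^2)^{-1}$.

\begin{lem}\label{lem:chain}
Assume (A1) and let $m\in\cM^{n+1}$. Then $Z(m)>0$, the recursions of Section \ref{sec:rec} are well defined, and $\|\pi_t\|+\|\psi_t\|\leq C$. There are functions $\pi_{s,t}$, $s<t$, with
\begin{equation}\label{eq:mix}
|\pi_{s,t}(x,x')-\pi_t(x')|\leq C\tau^{t-s},
\end{equation}
such that, for $t_1<\dots<t_l$, the marginal of $\Pi$ on these coordinates is
$$\pi_{t_1}(x_{t_1})\prod_{i=2}^l\pi_{t_{i-1},t_i}(x_{t_{i-1}},x_{t_i})\prod_{i=1}^lm_{t_i}(dx_{t_i}).$$
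\end{lem}

\begin{proof}
Let $\vartheta=(2\rho^2)^{-1}$, and let $\varphi$ take values in $[(2\rho)^{-1},2\rho]$. By \eqref{eq:positive}, $m_t(\varphi)\geq(8\rho^2)^{-1}$. The measure $\sigma=\varphi m_t/m_t(\varphi)$ has mass one, and $\sigma^-(1)\leq16\rho^3\kappa\leq\vartheta^2/4$. It follows that $\sigma(f(x,\cdot))$ and $\sigma(f(\cdot,x))$ lie in $[(2\rho)^{-1},2\rho]$. By induction, all the $\alpha_t$ and $b_t$ take values in this interval. Thus $Z(m)=\prod_tm_t(\alpha_t)>0$. Also $m_t(\alpha_tb_t)\geq(16\rho^3)^{-1}$ by \eqref{eq:positive}, so $\|\pi_t\|\leq C$.

With $\sigma$ as above, let $P(x,dx')=u(x,x')\sigma(dx')$, where $u(x,x')=f(x,x')/\sigma(f(x,\cdot))\in[\vartheta,\vartheta^{-1}]$. The measure $P(x,\cdot)-\vartheta\sigma$ has mass $1-\vartheta$ and negative mass at most $\sigma^-(1)/\vartheta\leq\vartheta/4$. Its total variation is therefore at most $1-\vartheta/2=\tau$. As $\vartheta\sigma$ does not depend on $x$,
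\begin{equation}\label{eq:contract}
\Osc(PF)\leq\tau\,\Osc(F)\qquad\text{for all bounded }F.
\end{equation}
The same holds with the arguments of $f$ exchanged.

Taking $\varphi=b_t$ and $\varphi=\alpha_{t-1}$ gives $\Osc(\widetilde V_{t-1})\leq\tau\Osc(\widetilde V_t)+C$ and $\Osc(V_t)\leq\tau\Osc(V_{t-1})+C$. Hence $\Osc(V_t+\widetilde V_t)\leq C$. Now $\Phi(m)$ is the integral of $V_t+\widetilde V_t$ against $\pi_tm_t$, which has mass one and total variation at most $C$. So $\|\psi_t\|\leq C$.

Let $P_t$ be the kernel $P$ for $\varphi=b_t$. Its density w.r.t.\ $m_t$ is $\pi_{t-1,t}(x,x')=f(x,x')b_t(x')/m_t(f(x,\cdot)b_t)\leq C$. By telescoping, $\Pi(dx_{0:n})=\pi_0(x_0)m_0(dx_0)\prod_tP_t(x_{t-1},dx_t)$. The formula for the marginals follows, with
$$\pi_{s,t}(\cdot,x')=P_{s+1}\cdots P_{t-1}\,\pi_{t-1,t}(\cdot,x').$$
By \eqref{eq:contract} this function has oscillation at most $C\tau^{t-s}$. Its integral against $\pi_sm_s$ is $\pi_t(x')$, which proves \eqref{eq:mix}.
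\end{proof}

Cumulants under the signed measure $\Pi$ are defined by the usual polynomials in the moments. We say that a function of $x_{0:n}$ is \emph{located at} $t$ if it depends only on the $x_s$ with $|s-t|\leq2$.

\begin{lem}\label{lem:cum}
Assume (A1). Let $m\in\cM^{n+1}$, let $\bar m_t$ be probability measures with $|m_t|\leq4\rho\,\bar m_t$, and let $\|\cdot\|_*$ be the $L_3$ norm under their product. If $l\leq3$ and $F_1,\dots,F_l$ are bounded and located at $t_1\leq\dots\leq t_l$, then
$$|\cum(F_1,\dots,F_l)|\leq C\tau^{(t_l-t_1)/2}\prod_{i=1}^l\|F_i\|_*.$$
\end{lem}

\begin{proof}
At most $15$ coordinates are involved. By Lemma \ref{lem:chain} and H\"older's inequality, $|\Pi(\prod_{i\in S}F_i)|\leq C\prod_{i\in S}\|F_i\|_*$ for every subset $S$. This proves the claim if $l=1$ or if all the gaps $t_{i+1}-t_i$ are at most $4$.

Otherwise, split the functions into two groups at the largest gap $G$, which satisfies $G\geq(t_l-t_1)/2$. The last coordinate $s$ of the left group and the first coordinate $t$ of the right group satisfy $t-s\geq G-4\geq1$. Replace $\pi_{s,t}(x_s,x_t)$ by $\pi_t(x_t)$ in the joint density. By \eqref{eq:mix}, each moment changes by at most $C\tau^G\prod_{i\in S}\|F_i\|_*$. The new measure is a product of two measures of mass one, one for each group, so its joint cumulant is zero.
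\end{proof}

\begin{lem}\label{lem:pilot}
Assume (A1). The constant $c_0$ can be chosen so that, for every block $I$, every $q\geq2$ and every bounded non-random function $\varphi$ of $x_I$,
$$\|\Delta_I(\varphi)\|_q\leq C_qK^{-|I|/2}\|\varphi\|.$$
\end{lem}

\begin{proof}
Fix $t$. The pairs $(X^i,W_t^i)$, $i\leq K$, are i.i.d.; write $(X,W)$ for one of them. Given $X=x$, the weight $W$ is a mean of $J$ i.i.d.\ terms. By \eqref{eq:kernel}, each term has modulus and second moment at most $C\bar\epsilon^{\,-d}$, and
\begin{equation}\label{eq:pilotbias}
|\E[W|X=x]-g(x,y_t)|\leq Cc_0K^{-1/2}.
\end{equation}
Since $J\bar\epsilon^{\,d}\geq c_0^{-2}$, the second inequality of \eqref{eq:moments} gives
$$\E\big[|W-g(x,y_t)|^q\,\big|\,X=x\big]^{1/q}\leq C_qc_0,$$
with $C_q$ independent of $c_0\in(0,1]$. We fix $c_0$ so that the right side is at most $\kappa/2$ when $q=2$. Then $\E[W^-]\leq\kappa/2$ and $|\E[W]-\mu_t(1)|\leq\kappa/2$. Moreover $\E[|W|^q|X]\leq C_q$ for all $q$.

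Let $\Omega_t$ be the event that the test in step 3 of Section \ref{sec:pilot} fails. On $\Omega_t$, the sample mean of $W_t^i$ or of $(W_t^i)^-$ differs from its expectation by more than $\kappa/2$. The first inequality of \eqref{eq:moments} with exponent $2q$, and Markov's inequality, give $\mathbb{P}(\Omega_t)\leq C_qK^{-q}$.

Let $\tilde\mu_t=K^{-1}\sum_iW_t^i\delta_{X^i}$, and let $\varphi$ be a bounded function on $\sX$. By \eqref{eq:moments} and \eqref{eq:pilotbias},
$$\|\tilde\mu_t(\varphi)-\mu_t(\varphi)\|_q\leq C_qK^{-1/2}\nu_t(|\varphi|^q)^{1/q}.$$
Also $|\hat\mu_t(\varphi)-\tilde\mu_t(\varphi)|\leq\mathbb{I}_{\Omega_t}K^{-1}\sum_i(1+|W_t^i|)|\varphi(X^i)|$. Applying the Cauchy--Schwarz inequality to this term, we arrive at
\begin{equation}\label{eq:single}
\|\Delta_t(\varphi)\|_q\leq C_qK^{-1/2}\nu_t(|\varphi|^{2q})^{1/(2q)}.
\end{equation}
This settles the case $|I|=1$.

For $I=\{t,t+1\}$, the measures $\Delta_t$ and $\Delta_{t+1}$ are independent. Condition on $\Delta_{t+1}$ and apply \eqref{eq:single} to $F(x)=\Delta_{t+1}(\varphi(x,\cdot))$. Jensen's inequality and \eqref{eq:single} at time $t+1$ then give
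$$\E|\Delta_I(\varphi)|^q\leq C_qK^{-q/2}\Big(\sup_x\E|F(x)|^{2q}\Big)^{1/2}\leq C_qK^{-q}\|\varphi\|^q,$$
as required.
\end{proof}

\section{Choice of the Tolerances}\label{app:tol}

\begin{proof}[Proof of Proposition \ref{prop:rate}]
The bound $\R\leq C\lambda_*/M$ follows from \eqref{eq:star}. For the converse, let $h$ be the function of Lemma \ref{lem:bump} and let $\cP$ be any cover. If $y_t\in Q\in\cP$, then \eqref{eq:kernel} gives
$$|h(y_t)|\leq C\epsilon_Q^\beta+C\epsilon_Q^{-d/2}\Big(\int_Qh^2\Big)^{1/2}.$$
Summing over $t$ and using the Cauchy--Schwarz inequality,
$$c\lambda_*/M\leq\sum_t|h(y_t)|\leq C\big\{\mathsf{B}(\cP)+(\mathsf{S}(\cP)/M)^{1/2}\big\}.$$
Taking the infimum over $\cP$ gives $\R\geq c\lambda_*/M$.

For the upper bound in \eqref{eq:range}, use the occupied cubes of a common side $\epsilon$ within a factor two of $M^{-1/(2\beta+d)}$. For this cover $\mathsf{B}=(n+1)\epsilon^\beta$ and $\mathsf{S}\leq(n+1)^2\epsilon^{-d}$.

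For the lower bound, let $\cP$ be any cover. Since $\sum_Q\epsilon_Q^d\leq1$, the Cauchy--Schwarz inequality gives $\mathsf{S}(\cP)\geq(n+1)^2$. Hence $\R\geq\sqrt{(n+1)/N}$. Next define $\epsilon$ by $\mathsf{B}(\cP)=(n+1)\epsilon^\beta$. By convexity of $z\mapsto z^{-d/\beta}$, we have $\mathsf{S}(\cP)\geq\sum_Qn_Q\epsilon_Q^{-d}\geq(n+1)\epsilon^{-d}$. Therefore
$$\mathsf{B}(\cP)+(\mathsf{S}(\cP)/M)^{1/2}\geq(n+1)\big\{\epsilon^\beta+((n+1)M\epsilon^d)^{-1/2}\big\}\geq(n+1)\big((n+1)M\big)^{-\gamma},$$
which is the remaining inequality.
\end{proof}

\subsection{Technical Result}

\begin{lem}\label{lem:bump}
There is a smooth function $h$ on $\sY$ such that
$$\int_{\sY}h=0,\qquad[h]_\beta\leq1,\qquad\int_{\sY}h^2\leq\frac1M,\qquad\|h\|\leq M^{-\gamma},\qquad\sum_{t=0}^n|h(y_t)|\geq\frac{c\lambda_*}{M}.$$
\end{lem}

\begin{proof}
Let $\lambda=\lambda_*/2$ and $\Sigma=\Sigma(\lambda)$. By the definition of $\lambda_*$, $M\Sigma\geq1$.

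Write $jQ$ for the closed cube concentric with $Q$ and of side $j\epsilon_Q$. Go through $\cP_\lambda$ in order of decreasing side, and keep $Q$ if $3Q$ is disjoint from the triples of the cubes already kept. Call the resulting family $\cP'$. Every cube of $\cP_\lambda$ lies in $7Q$ for some $Q\in\cP'$ of at least the same side. As the cubes of $\cP_\lambda$ are disjoint, a comparison of volumes gives
\begin{equation}\label{eq:vitali}
\sum_{Q\in\cP'}\epsilon_Q^{2\beta+d}\geq7^{-d}\,\Sigma.
\end{equation}

Fix a smooth $\chi_0:\mathbb{R}^d\to[0,1]$ which equals one on $[0,1]^d$ and is supported in $[-1/2,3/2]^d$. Fix smooth $\chi_1,\chi_2$ with unit integrals and disjoint supports in $(0,1)^d$. Let $\chi_i^Q$ be these functions transported to $Q$ by translation and dilation of the argument. For $Q\in\cP'$, choose $i\in\{1,2\}$ such that the support of $\chi_i^Q$ contains at most $n_Q/2$ data, and put
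$$\omega_Q=\chi_0^Q-\Big(\epsilon_Q^{-d}\int_{\sY}\chi_0^Q\Big)\chi_i^Q.$$
The coefficient in brackets is at most $2^d$. Thus $\|\omega_Q\|\leq C$ and, by scaling, $[\epsilon_Q^\beta\omega_Q]_\beta\leq C$. Also $\int_{\sY}\omega_Q=0$, and $\omega_Q(y_t)=1$ for at least $n_Q/2$ times $t$. The supports lie in the cubes $2Q$ and so are disjoint. For a small constant $c'>0$ set
$$h=c'(M\Sigma)^{-1/2}\sum_{Q\in\cP'}\epsilon_Q^\beta\,\omega_Q.$$

Any two points meet the supports of at most two terms, so $[h]_\beta\leq Cc'$. Next, $\int_{\sY} h^2\leq Cc'^2/M$ by the definition of $\Sigma$. Since $\Sigma\geq\max\{1/M,\epsilon_Q^{2\beta+d}\}$,
$$(M\Sigma)^{-1/2}\epsilon_Q^\beta\leq\min\{\epsilon_Q^\beta,(M\epsilon_Q^d)^{-1/2}\}\leq M^{-\gamma},$$
so $\|h\|\leq Cc'M^{-\gamma}$. The first four properties therefore hold for $c'$ small enough. Finally, by \eqref{eq:stopping} and \eqref{eq:vitali},
$$\sum_t|h(y_t)|\geq\frac{c'}{2\sqrt{M\Sigma}}\sum_{Q\in\cP'}n_Q\epsilon_Q^\beta\geq c\lambda\sqrt{\Sigma/M}\geq\frac{c\lambda}{M},$$
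which is the last property.
\end{proof}

\section{Lower Bound}\label{app:lower}

We use Le Cam's two-point method \cite{tsybakov}. The main point is that perturbations of the likelihood at different times cannot cancel in all the smoothing marginals. In this appendix, constants may also depend on $(\rho_0,L_0,a)$.

\begin{proof}[Proof of Theorem \ref{theo:lower}]
Take $h$ from Lemma \ref{lem:bump}, extended by zero outside $\sY$. Let $\mathsf{H}=\sum_t|h(y_t)|$, so that $\mathsf{H}\geq c\R$ by Proposition \ref{prop:rate}. With $w=2\mathbb{I}_A-1$, put
$$g_\theta(x,y)=g_0(x,y)+\theta w(x)h(y),\qquad \ell_{t,\theta}=\frac{w(x_t)h(y_t)}{g_\theta(x_t,y_t)}.$$
There is a constant $\theta_0\in(0,1]$ such that $g_\theta\in\mathcal{G}(\rho,L)$ for $0\leq\theta\leq\theta_0$.

Let $\Gamma(\theta)$ be the smoothing expectation under $g_\theta$ of a functional $\sum_jv_j(x_j)$ with $\|v_j\|\leq1$. Differentiation gives
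$$\Gamma'(\theta)=\sum_{j,t}\cum(v_j,\ell_{t,\theta}),\qquad
\Gamma''(\theta)=\sum_{j,s,t}\cum(v_j,\ell_{s,\theta},\ell_{t,\theta})-\sum_{j,t}\cum(v_j,\ell_{t,\theta}^2),$$
with cumulants taken under that smoothing distribution. As $|\ell_{t,\theta}|\leq\rho|h(y_t)|$ and $\|h\|\leq1$, Lemma \ref{lem:cum} with $\bar m_t=\nu_t$ yields
\begin{equation}\label{eq:curv}
|\Gamma''(\theta)|\leq C\sum_th(y_t)^2\leq C\mathsf{H}.
\end{equation}

\emph{Step 1: choice of the functional.} In this step, expectations and norms refer to the smoothing distribution for $g_0$, under which $X_{0:n}$ is a Markov chain. Let $E_s$ be conditional expectation given $X_s$, and let $\bar\ell_t=\ell_{t,0}-\E[\ell_{t,0}]$. Define the centred functions of $X_s$
$$F_s=E_s\sum_{t\leq s}\bar\ell_t,\qquad G_s=E_s\sum_{t\geq s}\bar\ell_t,\qquad H_s=E_s\sum_{t=0}^n\bar\ell_t.$$
Choose $v_s=\mathrm{sign}(H_s)$, so that $\Gamma'(0)=\sum_s\|H_s\|_1$.

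For $s<n$, the Markov property gives $H_s=F_s+E_sG_{s+1}$ and $H_{s+1}=E_{s+1}F_s+G_{s+1}$. Eliminating $G_{s+1}$,
\begin{equation}\label{eq:invert}
H_s-E_sH_{s+1}=F_s-E_sE_{s+1}F_s.
\end{equation}
The law of $(X_s,X_{s+1})$ is proportional to $\sigma(dx)f(x,x')\sigma'(dx')$ for some probability measures $\sigma,\sigma'$. It therefore dominates $\rho^{-4}$ times the product of its marginals. Since $F_s$ is centred, $\|E_{s+1}F_s\|_1\leq(1-\rho^{-4})\|F_s\|_1$. From \eqref{eq:invert} we deduce
$$\|F_s\|_1\leq\rho^4\big(\|H_s\|_1+\|H_{s+1}\|_1\big),\qquad s<n.$$
Also $F_n=H_n$, and $\bar\ell_s=F_s-E_sF_{s-1}$ with $F_{-1}=0$. Hence
$$\sum_s\|\bar\ell_s\|_1\leq2\sum_s\|F_s\|_1\leq4\rho^4\,\Gamma'(0).$$

The density of $X_s$ w.r.t.\ $\nu_s$ is proportional to $\alpha_s\,g_0(\cdot,y_s)\,b_s$. Each of these factors lies in $[\rho^{-1},\rho]$, so the density is at least $\rho^{-6}$. If $h(y_s)\neq0$, the function $\ell_{s,0}$ has opposite signs on $A$ and on its complement, and its modulus is at least $|h(y_s)|/\rho$. On one of these two sets, then, $|\bar\ell_s|\geq|h(y_s)|/\rho$. It follows that $\|\bar\ell_s\|_1\geq a\rho^{-7}|h(y_s)|$, and so
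$$\Gamma'(0)\geq\frac{a\,\mathsf{H}}{4\rho^{11}}.$$
By \eqref{eq:curv}, we can fix a constant $0<\theta\leq\min\{\theta_0,(2\rho)^{-1/2}\}$ such that
\begin{equation}\label{eq:sep}
\Gamma(\theta)-\Gamma(0)\geq c\,\mathsf{H}.
\end{equation}
Take $g'=g_\theta$. Then $\|g'-g_0\|\leq M^{-\gamma}$.

\emph{Step 2: the two simulators are hard to distinguish.} For every $x$, the Kullback--Leibler divergence satisfies
$$\mathrm{KL}\big(g'(x,\cdot)\,\|\,g_0(x,\cdot)\big)\leq\int_{\sY}\frac{\theta^2h(y)^2}{g_0(x,y)}\,dy\leq\frac{\rho\theta^2}{M}\leq\frac1{2M}.$$
We may suppose that the procedure makes exactly $M$ calls. Let $\mathbb{P}_0$ and $\mathbb{P}'$ be the joint laws of its internal randomness, queries and answers under $g_0$ and $g'$. The chain rule gives $\mathrm{KL}(\mathbb{P}'\|\mathbb{P}_0)\leq1/2$. By Pinsker's inequality, the measure $\mathbb{P}_0\wedge\mathbb{P}'$ has mass at least $1/2$. Therefore
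$$\int|\Xi-\Gamma(0)|\,d\mathbb{P}_0+\int|\Xi-\Gamma(\theta)|\,d\mathbb{P}'\geq\tfrac12\,|\Gamma(\theta)-\Gamma(0)|.$$
The theorem follows from \eqref{eq:sep} and $\mathsf{H}\geq c\R$.
\end{proof}

\end{document}
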